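# Backfire and computational hardness for pulsed publicity campaigns on directed networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** In Neirotti's model of opinion formation, the amplitude that a periodic campaign needs in order to convert a population is estimated from the equation of a single voter. We ask how accurate such a reduction can be for a settled society, in which every voter starts at one of the two stable points. For every network, waveform and frequency, a suitable one-voter equation gives the critical amplitude within a factor 1.06. This factor cannot be brought arbitrarily close to 1. For narrow, widely spaced pulses on directed networks of sufficiently large fixed degree, we construct a society in which winning and losing amplitudes alternate infinitely often. In the same setting we prove that approximating the critical amplitude within some constant factor larger than 1 is NP-hard.

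---

*Introduction.* This letter concerns the model of Ref. [1], in which each voter is attracted either to the official position (the conservative attitude) or to the position of its peers (the liberal attitude). A periodic campaign pushes all voters towards the official position. Ref. [1] works with the hypothesis that the fate of the population is decided by its most conservative member. It obtains the critical amplitude from that member's equation and tests the result by bisection on the full system. Both steps treat success as a threshold phenomenon.

We determine how far this picture extends to arbitrary networks whose voters start at the stable points. Theorem 1 shows that, with a different choice of equation, it is always correct to within 6%. Theorems 2 and 3 show that some error is unavoidable. They concern narrow, widely spaced pulses on directed networks of large fixed degree. There a stronger campaign can lose where a weaker one wins, and this can happen infinitely often in one finite society. Moreover, unless $\mathsf P=\mathsf{NP}$, no polynomial-time method finds the critical amplitude within a certain constant factor larger than 1.

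The closest earlier results are of three kinds. First, cohesive groups obstruct contagion in threshold models [2,3], and fronts can be pinned in bistable networks [4]. The bottleneck in Theorem 1 is a form of Morris's cohesion [2]. Second, choosing which individuals to seed or to subsidize is NP-hard [5–7]. In those problems the planner makes one choice per individual, and the best uniform incentive can be found by bisection. Here the planner chooses one number, applied equally to everybody. Third, tipping can depend on timing [8,9] and can be non-monotone in the rate of forcing [10]. We borrow from Moser's treatment of the Sitnikov problem [11] the idea that a diverging delay sweeps through every phase of a periodic drive. The encoding of computation in symbolic itineraries is also classical [12]. Our contribution is to show that these mechanisms operate in the model of Ref. [1], although the campaign and all the interactions push in the same direction.

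We first recall the model. Each voter $a$ has a phase $\theta_a$, the angle between its position and the official one. After the rescaling $\Lambda t\to t$, Eq. (6) of Ref. [1] reads

$$\dot\theta_a=F(\theta_a)-u(t)-g\sum_c b_{ac}\,S(\theta_a-\theta_c),\tag{1}$$

with

$$F(\theta)=\kappa\sin\theta-1,\qquad S(x)=\sin(\max\{x,0\}),\qquad u(t)=Av(\omega t).$$

Here $b_{ac}=1$ if $c$ is a neighbor of $a$, and $b_{ac}=0$ otherwise. The coupling is $g=(\nu\Lambda)^{-1}$, where $\nu$ is the mean number of neighbors and $\Lambda>0$ measures how fast the social rule adapts. The amplitude is $A\ge0$. The waveform $v\not\equiv0$ is continuous and $2\pi$-periodic, with $0\le v\le1$, and the period of the campaign is $P=2\pi/\omega$. As in Ref. [1] we take $\kappa=\kappa_o\approx1.12282$, and we put

$$\theta_r=\arcsin\kappa^{-1}\approx1.0987,\qquad \theta_s=\pi-\theta_r,$$

$$\Phi=\theta_s-\theta_r\approx0.9442,\qquad \gamma=\cot\theta_r=\sqrt{\kappa^2-1}\approx0.5106 .$$

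The function $F$ is concave on $[0,\pi]$. It has slope $\gamma$ at its unstable zero $\theta_r$ and slope $-\gamma$ at its stable zero $\theta_s$, the liberal point. The conservative point $\theta=0$ is the fixed point $R=\cos\theta=1$ of Ref. [1]. A voter that reaches it stays there and is called *converted*.

A society is *settled* if each voter starts at $0$ or at $\theta_s$, and at least one starts at $\theta_s$. All phases then remain in $[0,\theta_s]$. Since $\dot\theta_a\le F(\theta_a)$ until conversion, a voter that falls below $\theta_r$ is converted in finite time. An amplitude *wins* if it converts everybody, and *loses* otherwise. The critical amplitude $A_c$ is the infimum of the winning amplitudes.

Let $T_a\in[0,\infty]$ be the conversion time of $a$. It depends continuously on $(A,\omega)$ as a map into $[0,\infty]$. To see this, let the phases continue to negative values, and evaluate the right side of (1) at their positive parts. The resulting system is Lipschitz, and each phase crosses zero at most once, with speed at least 1. Continuous dependence on parameters gives the claim.

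Our first objective is a one-voter equation that is valid on every network. Define the *bottleneck*

$$w=g\,\min_{U}\ \max_{a\in U}\ \sum_{c\notin U}b_{ac},\tag{2}$$

where $U$ ranges over the nonempty sets of initially liberal voters. Let $\alpha$ be the infimum of the amplitudes for which the solution of

$$\dot\vartheta=(\kappa-w)\sin\vartheta-1-Av(\omega t),\qquad\vartheta(0)=\theta_s,\tag{3}$$

reaches zero. By scalar comparison, every $A>\alpha$ has this property.

**Theorem 1.** *For every settled society, waveform and frequency, each $A>\alpha$ wins and each $A<\alpha/\sqrt\kappa$ loses. Thus*

$$A_c\le\alpha\le\sqrt\kappa\,A_c,\qquad\sqrt\kappa<1.06 .$$

*For the constant campaign $v\equiv1$ one has $A_c=\alpha=\max\{\kappa-1-w,0\}$.*

*Proof.* Let $A>\alpha$, and suppose that the set $U$ of voters who are never converted is nonempty. Some $a\in U$ has $g\sum_{c\notin U}b_{ac}\ge w$. After a whole number of periods, all voters outside $U$ are at zero. From then on $\theta_a$ is a subsolution of (3), starting at or below $\theta_s$. Hence $a$ is converted, a contradiction.

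Now let $\sqrt\kappa A<\alpha$, and write $\kappa'=\kappa-w$. The solution of (3) with amplitude $\sqrt\kappa A$ stays in $(0,\theta_s]$. Its translates by successive periods decrease to a periodic solution $\vartheta_*$. At the minimum and at the maximum of $\vartheta_*$ the derivative vanishes, so $\kappa'\sin\vartheta_*\ge1$ there. By concavity of the sine, this holds at all times. Thus $x=\vartheta_*-\pi/2$ satisfies $\kappa'\cos x\ge1$, and

$$\kappa\Big(1-\cos\frac{x}{\sqrt\kappa}\Big)\le\frac{x^2}{2}\le\frac1{\cos x}-1\le\kappa'(1-\cos x).$$

It follows that $\beta=\pi/2+x/\sqrt\kappa$, which takes values in $(0,\theta_s]$, obeys

$$F(\beta)-w\ \ge\ \kappa'\cos x-1\ \ge\ \frac{\kappa'\cos x-1}{\sqrt\kappa}=\dot\beta+u.\tag{4}$$

Take a set $U$ attaining the minimum in (2), and let $\theta_U=\min_{a\in U}\theta_a$. A voter attaining this minimum feels no pull from $U$, and a pull of at most $w$ from outside. So $\dot\theta_U\ge F(\theta_U)-w-u$ almost everywhere while $\theta_U>0$. Comparison with (4) gives $\theta_U\ge\beta>0$ forever, and $A$ loses.

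If $v\equiv1$, the value of $\alpha$ is read off from (3). For $A<\alpha$ the constant barrier $\beta=\pi/2$ works. ∎

The bottleneck is found by greedy peeling, as in Ref. [13]. Start with $U$ equal to the set of all liberal voters. Record the maximum in (2), delete a voter that attains it, and repeat. Every record is at least $w/g$. When the first member of an optimal set is deleted, the record is at most $w/g$. If $\Lambda,\nu,v,\omega$ are fixed and everybody has $\nu$ neighbors, then $\alpha$ takes at most $\nu+1$ values, which can be tabulated. Theorem 1 then approximates $A_c$ within a factor 1.06 in polynomial time.

We now show that an error must remain. The reason is that $S$ is not monotone. A neighbor on its way to zero can pull a liberal voter harder than a neighbor that has already arrived. The excess is brief, so it matters whether a pulse of publicity comes just as the neighbor arrives.

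Let $t_k=(k-\tfrac12)P$ and $t_k^\pm=t_k\pm g^2$ for $k\ge1$. We call $(v,\omega)$ *pulsed* if $P\ge1/g$ and the interval $[t_1^-,t_1^+]$ carries at least a fraction $1-g^2$ of $\int_0^Pv(\omega t)\,dt$. For example, if $N$ is chosen large and then $\epsilon>0$ small, the waveform

$$v(z)=(1-\epsilon)\sin^{2N}(z/2)+\epsilon\sin^2(z/2)\tag{5}$$

is pulsed for all $\omega\in[g,2g]$. It also satisfies the conditions $v(0)=v'(0)=0<v''(0)$ of Ref. [1]. We describe the spending per period, $J$, by its *shortfall* $\tau$:

$$J=\int_0^Pu\,dt=\Phi-gm_0\tau,\qquad m_0=\frac{2\sin\theta_r}{\gamma}\approx3.49.\tag{6}$$

It is convenient to allow multiple links. From now on the $b_{ac}$ are nonnegative integers with $b_{aa}=0$ and $\sum_cb_{ac}\le1600$. For $\nu\ge1600$, such a network can be realized in the original model. Replace each voter by a block of $\nu+1$ copies with the same initial phase. Link each copy of $a$ to $b_{ac}$ copies of each $c$, and to $\nu-\sum_cb_{ac}$ other members of its own block. Everybody now has exactly $\nu$ neighbors. Since $S(0)=0$ and solutions are unique, every copy follows the trajectory of the voter that it replaces.

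We fix $\Lambda$ and take $\nu$ large, so that $g$ is smaller than a suitable absolute constant. Campaigns are pulsed, with $0\le\tau\le2000$ unless stated otherwise. The symbols $O$ and $o$ refer to $g\to0$. They are uniform in the network, the campaign and the index $k$.

Let $L=(4\gamma)^{-1}\ln(1/g)$. The *pull* of $c$ at pulse $k$ is the Melnikov-type integral [14]

$$m_k(c)=\frac1{m_0}\int_0^Le^{-\gamma s}\Big[S\big(\theta_s-\theta_c(t_k^--s)\big)+S\big(\theta_r-\theta_c(t_k^++s)\big)\Big]ds,\tag{7}$$

and the *margin* of $a$ at that pulse is

$$D_k(a)=\tau-\sum_cb_{ac}\,m_k(c).\tag{8}$$

Since $0\le S\le1$, we always have $0\le m_k(c)\le\kappa$. The next two lemmas use the equation of one voter only. They remain true if the phases of its neighbors are replaced by arbitrary piecewise continuous functions with values in $[0,\theta_s]$.

**Lemma 1.**

*(a) If $T_c\le t_k^--L$, then $m_k(c)=1-g^{1/4}$. If $T_c\ge t_k+11$, then $m_k(c)\le1$. In particular, $m_k(c)>1$ for at most one $k$.*

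*(b) If $T_c=\infty$, then $m_k(c)=o(1)$ for every $k$.*

*(c) If $T_c=t_k^-$, then $m_k(c)>1.015$.*

*Proof.* (a) The first claim follows by putting $\theta_c=0$ in (7). For the second, note that $\Phi<\theta_r$. A voter below $\Phi$ is therefore converted within time $\Phi/|F(\Phi)|<11$. So $T_c\ge t_k+11$ forces $\theta_c\ge\Phi$ up to time $t_k^-$. Both arguments of $S$ in (7) are then at most $\theta_r<\pi/2$, which gives $m_k(c)\le1$. Finally, the intervals $(t_k^--L,\,t_k+11)$ are disjoint.

(b) The voter never falls below $\theta_r$, so the second term in (7) vanishes. A pulse lowers its phase by $J+O(g^2)=\Phi-O(g)$. Hence $y=\theta_s-\theta_c$ is $O(g)$ at time $t_k^-$. Concavity of $F$ gives $\dot y\ge-\gamma y$. Therefore $y(t_k^--s)\le e^{\gamma s}y(t_k^-)=O(g^{3/4})$ for $0\le s\le L$.

(c) The function $s\mapsto\theta_c(t_k^--s)$ starts at zero and has derivative $-F+u+O(g)$. The integral of $u$ between pulses is at most $g^2$. By Gronwall's inequality, this function converges on bounded intervals to the solution of

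$$\phi'=1-\kappa\sin\phi,\qquad\phi(0)=0 .$$

We have $\sin(\theta_s-\phi)=\sin\theta_r\,(\cos\phi+\gamma\sin\phi)$, and $\theta_c=0$ after the pulse. By dominated convergence, $m_k(c)=\mu+o(1)$, where

$$\mu-1=\frac\gamma2\int_0^\infty e^{-\gamma s}(\cos\phi+\gamma\sin\phi-1)\,ds.$$

Put $\xi=\tan(\phi/2)$ and $\xi_\pm=\kappa\pm\gamma$, so that $\xi_+\xi_-=1$. Then $\xi'=\frac12(\xi_--\xi)(\xi_+-\xi)$, which integrates to $e^{-\gamma s}=\xi_+^2(\xi_--\xi)/(\xi_+-\xi)$. Hence

$$\mu-1=2\gamma\int_0^{\xi_-}\xi(\gamma-\xi)h(\xi)\,d\xi,\qquad h(\xi)=\frac1{(1+\xi^2)(1-\xi_-\xi)^2}.$$

On $[0,\xi_-]$ we have $(\ln h)'\ge2\xi_--2\xi\ge0$, so $1\le h\le h(\xi_-)<2$. Split the integral at $\gamma$, and let $d=\xi_--\gamma\approx0.1016$. Since $2\gamma>1$, we obtain

$$\mu-1\ge2\gamma\Big[\frac{\gamma^3}6-2\Big(\frac{\gamma d^2}2+\frac{d^3}3\Big)\Big]>0.022-2(0.003)=0.016 .\qquad∎$$

A well-timed conversion thus pulls at least 1.5% harder than an old one. The next lemma shows that a voter can detect this difference. Call $a$ *ready* for pulse $k$ if $\theta_a\ge\theta_s-4000g$ throughout $[t_k^--L,\,t_k^-]$.

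**Lemma 2.**

*(a) A voter that starts at $\theta_s$ is ready for pulse 1.*

*(b) If $a$ is ready for pulse $k$, then $m_k(a)=o(1)$. If in addition $D_k(a)\ge\frac14$, then $a$ is ready for pulse $k+1$.*

*(c) If $D_k(a)\le-\frac14$, then $T_a<kP$, whether or not $a$ is ready.*

*Proof.* Consider first a time interval that begins at $t_0$ and contains no pulse. The function $\hat\theta=\theta_a+\int_{t_0}^tu$ differs from $\theta_a$ by at most $g^2$, so

$$\dot{\hat\theta}\ge F(\hat\theta)-1601g.\tag{9}$$

On $[\theta_r+g^{3/4}/2,\ \theta_s-3999g]$ we have $F\ge2000g$, so the right side of (9) is at least $F/6$ there. From any point of this range, $\hat\theta$ reaches the upper end in time $O(\ln(1/g))$. It cannot cross the upper end downwards. This proves (a).

Suppose next that $a$ is ready for pulse $k$. On $[t_k^--L,t_k^-]$ the deviation $y=\theta_s-\theta_a$ satisfies

$$\dot y=-\gamma y+u+g\sum_cb_{ac}S(\theta_s-\theta_c)+O(g^2).$$

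Since $e^{-\gamma L}=g^{1/4}$, integration gives

$$y(t_k^-)=g\sum_cb_{ac}\int_0^Le^{-\gamma s}S\big(\theta_s-\theta_c(t_k^--s)\big)\,ds+O(g^{5/4}).$$

Put $x(s)=\theta_a(t_k^++s)-\theta_r$. The pulse lowers the phase by $J+O(g^2)$, so

$$x(0)=gm_0\tau-y(t_k^-)+O(g^2).$$

As long as $x^2\le g$, we have $x'=\gamma x-u+O(g)$, and hence $x=O(ge^{\gamma s})$. The condition $x^2\le g$ therefore persists on $[0,L]$, where $x=O(g^{3/4})$. This already shows that $m_k(a)=o(1)$. It also sharpens the equation to

$$x'=\gamma x-u-g\sum_cb_{ac}S(\theta_r-\theta_c)+O(g^{3/2}).$$

Integrating once more,

$$x(L)=m_0\,g^{3/4}D_k(a)+O(g).\tag{10}$$

If $D_k(a)\ge\frac14$, then $x(L)\ge g^{3/4}/2$. Because $P\ge1/g$, the recovery described after (9) is complete before $t_{k+1}^--L$. This proves (b).

If $D_k(a)\le-\frac14$, then $x(L)\le-g^{3/4}/2$. The inequality $\dot\theta_a\le F(\theta_a)$ gives conversion within a further time $O(\ln(1/g))$, hence before $kP=t_k+P/2$. If $a$ is not ready, restart its scalar equation from $\theta_s$ at time $t_k^--L$, keeping the trajectories of its neighbors. The restarted solution is ready by (9), has the same margin, and lies above $\theta_a$. This proves (c). ∎

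A voter that starts at $\theta_s$ is therefore never converted if all its margins are at least $\frac14$. It is converted if one margin is at most $-\frac14$. At $\tau=2000$ every margin is at least $2000-1600\kappa>\frac14$, whatever the neighbors do. By scalar comparison, no voter that starts at $\theta_s$ is converted when $\tau\ge2000$.

We now let $\tau$ run through $[302,304]$. We do so either by varying $A$ at fixed $\omega$, or by varying $\omega$ at fixed $A$ within the pulsed class. Call a voter *undecided* on a closed interval of values of $\tau$ if it is converted at some point of the interval and not at another.

**Lemma 3.** *Let $c$ be undecided on $I$. For every large $k$ there is a closed subinterval of $I$ throughout which $c$ is converted, with the following properties. At one end, $m_k(c)>1.015$. At the other end, $m_j(c)\le1$ for all $j$. As $k\to\infty$, both ends tend from the same side to a point $\tau_*$ at which $c$ is not converted.*

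*Proof.* Choose $\tau_0\in I$ with $T_c<\infty$. The set on which $T_c=\infty$ is closed, so it has a point $\tau_*\in I$ nearest to $\tau_0$. Between these two points $T_c$ is finite and continuous, and it diverges at $\tau_*$. The period $P$ is continuous and positive on $I$.

For large $k$, the intermediate value theorem gives a point between them where $T_c=t_k^-$, and another where $T_c=kP$. Take these as the ends. The stated pulls follow from Lemma 1(c) and 1(a). The ends tend to $\tau_*$ because $T_c$ is bounded on each closed subinterval that starts at $\tau_0$ and stops short of $\tau_*$. ∎

**Theorem 2.** *Fix $\Lambda$ and let $\nu$ be sufficiently large. There is a settled society of $3(\nu+1)$ voters, each with exactly $\nu$ neighbors in a directed network, with the following properties.*

*(i) For every pulsed $(v,\omega)$ there are amplitudes $A_1>A_2>\cdots$, converging to $A_c$, that alternately win and lose.*

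*(ii) For the waveform (5) there is a fixed amplitude that alternately wins and loses along an infinite monotone sequence of frequencies.*

*Proof.* Before the replacement by blocks, the society has three voters. The voter $Z$ is conservative. The liberal voter $X_0$ has 303 links to $Z$. The liberal voter $Y$ has 300 links to $X_0$.

All margins of $X_0$ equal $\tau-303+o(1)$. So $X_0$ is converted at $\tau=302$ and not at $\tau=304$, and Lemma 3 applies to it. At one end of each interval that the lemma provides,

$$D_k(Y)<304-300(1.015)=-\tfrac12,$$

and the campaign wins. At the other end $D_j(Y)\ge302-300$ for every $j$, and the campaign loses. Both kinds of ends approach $\tau_*$ from the same side, so we can extract a monotone alternating sequence.

For (i), the equation of $X_0$ is scalar, so the amplitudes that convert it form an open half-line. Its endpoint corresponds to $\tau_*$. No smaller amplitude wins, so this endpoint is $A_c$.

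For (ii), choose $A$ so that $\tau=302$ at $\omega=g$. Since $J$ is proportional to $1/\omega$, the value $\tau=304$ is reached at a frequency below $2g$. ∎

Lemma 3 can be iterated, because the voter that detects a well-timed conversion is itself undecided. We use this to store an arbitrary string of binary choices in the single number $A$. Let $J_-<J_+$ be the values of the spending (6) at $\tau=302$ and $\tau=301.5$.

**Theorem 3.** *Fix $\Lambda$ and a sufficiently large $\nu$. From any 3-CNF formula one can construct in polynomial time a settled society, in which each voter has exactly $\nu$ neighbors in a directed network, with the following properties.*

*(i) If the formula is satisfiable, then for every pulsed $(v,\omega)$ some amplitude with $J\le J_-$ wins.*

*(ii) Otherwise, every pulsed campaign with $J\le J_+$ leaves at least 99% of the voters unconverted forever.*

*Consequently, for each fixed pulsed $(v,\omega)$, it is NP-hard to compute a number between $A_c$ and $(1+g)A_c$.*

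*Proof.* Let the formula have $n$ variables and $q\ge2$ clauses. The only conservative voter is $Z$. The liberal voters and their links are listed below, with $1\le i\le n$. There is no voter $Y_0$, and terms referring to it are omitted.

| Voter | Links |
|---|---|
| $X_0$ | 303 to $Z$ |
| $C_i$ | 301 to each of $X_{i-1}$ and $Y_{i-1}$ |
| $Y_i$ (the literal "variable $i$ is false") | 300 to each of $X_{i-1}$ and $Y_{i-1}$ |
| $X_i$ (the literal "variable $i$ is true") | 300 to $C_i$ |
| $Q_j$, for $1\le j\le q$ | 400 to each literal of clause $j$ |
| $H_j$, for $2\le j\le q$, where $H_1$ means $Q_1$ | 200 to $H_{j-1}$ and 200 to $Q_j$ |

Write $E=H_q$. Add 99 liberal *followers* for each voter introduced so far. Finally, give every liberal voter other than $E$ a further 400 *feedback links* to $E$. Nobody has more than 1600 links, so the replacement by blocks applies.

We say that the feedback is *quiet* if it contributes $o(1)$ to every margin. We first prove two facts, assuming quiet feedback and $301.5\le\tau\le2000$.

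The first fact is that **$X_i$ and $Y_i$ are never both converted.** This is trivial for $i=0$. Assume it for $i-1$, and put

$$p_k=m_k(X_{i-1})+m_k(Y_{i-1}).$$

By Lemma 1(a,b), $p_k\le1+o(1)$ for all $k$, with at most one exception $k_0$. At every other pulse,

$$D_k(Y_i)\ge D_k(C_i)\ge301.5-301-o(1)>\tfrac14 .$$

Suppose that $Y_i$ is converted. Then the exceptional pulse exists, and $D_{k_0}(Y_i)<\frac14$. This forces $p_{k_0}>1$, so

$$D_{k_0}(C_i)=D_{k_0}(Y_i)-p_{k_0}<-\tfrac34 .$$

By Lemma 2, $C_i$ is ready for pulses $1,\dots,k_0$ and is converted before time $k_0P$. Its pull is therefore $o(1)$ up to pulse $k_0$, and at most 1 afterwards. All margins of $X_i$ are at least $1.5-o(1)$, so $X_i$ is not converted.

The second fact is that **the voters $Q_j$ and $H_j$ act as OR and AND gates.** If no literal of clause $j$ is converted, the margins of $Q_j$ are $\tau-o(1)$, and $Q_j$ is not converted. If one input of $H_j$ is never converted, then

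$$D_k(H_j)\ge301.5-200\kappa-o(1)>\tfrac14\quad\text{for all }k,\tag{11}$$

and $H_j$ is not converted. In the other direction, let $\tau\le304$. A voter with 400 links to converted voters eventually has margin at most $304-400+o(1)$, so it is converted. This last statement does not require quiet feedback.

We now prove (ii). The range $\tau\ge2000$ was settled after Lemma 2, so let $301.5\le\tau\le2000$. Suppose that $D_k(E)<\frac14$ for some $k$, and take the first such $k$. Then $E$ is ready for pulses $1,\dots,k$, so its pull at those pulses is $o(1)$.

Modify the evolution after time $t_k^++L$ by replacing $\theta_E$ with the constant $\theta_s$ in the equations of all other voters. This leaves $D_k(E)$ unchanged. It also makes the feedback quiet, since the replacement has zero pull at later pulses. Lemmas 1 and 2, and hence the two facts, apply to the modified evolution.

By the first fact, the converted literals form a consistent partial assignment. The formula is unsatisfiable, so some clause has no converted literal. By the second fact, one of the two inputs of $E$ is never converted. Then (11) contradicts $D_k(E)<\frac14$.

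Thus, in the true evolution, $E$ is ready for every pulse. The margins of the followers are $\tau-o(1)$, and none of them is converted. This proves (ii).

For (i), fix a satisfying assignment. Let $\ell_i\in\{X_i,Y_i\}$ be the literal that it makes true, and let $\ell_0=X_0$. Suppose, for a contradiction, that $E$ is not converted for any $\tau\in I_0=[302,304]$. By Lemma 1(b), the feedback is quiet throughout $I_0$.

We construct closed intervals $I_0\supseteq I_1\supseteq\dots\supseteq I_n$ such that $\ell_i$ is undecided on $I_i$, and $\ell_0,\dots,\ell_{i-1}$ are converted throughout $I_i$. The case $i=0$ holds as in Theorem 2.

Given $I_{i-1}$, apply Lemma 3 to $\ell_{i-1}$, and call the resulting interval $I'$. Throughout $I'$ the voter $\ell_{i-1}$ is converted, so its opposite literal is not. At one end of $I'$ some $p_k$ exceeds $1.015$, and both $Y_i$ and $C_i$ are converted. At the other end every $p_k$ is at most $1+o(1)$, and neither is converted. So both are undecided on $I'$.

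If $\ell_i=Y_i$, take $I_i=I'$. If $\ell_i=X_i$, apply Lemma 3 to $C_i$ on $I'$, and let $I_i$ be the resulting interval. At one of its ends $X_i$ has a margin below $-\frac12$. At the other, all its margins are at least $2-o(1)$. So $X_i$ is undecided on $I_i$, which completes the induction.

At some point of $I_n$, all of $\ell_1,\dots,\ell_n$ are converted. By the second fact, so are all the $Q_j$, all the $H_j$, and in particular $E$. This is the desired contradiction. Hence $E$ is converted for some $\tau\in[302,304]$. The feedback links then convert everybody, which proves (i).

Finally, fix $(v,\omega)$, and let $A_\pm$ be the amplitudes that correspond to $J_\pm$. Satisfiable formulas give $A_c\le A_-$, and unsatisfiable ones give $A_c\ge A_+$. Moreover,

$$\frac{A_+}{A_-}\ge1+\frac{gm_0}{2\Phi}>1+g .$$

Comparing a number in $[A_c,(1+g)A_c]$ with a fixed rational strictly between $(1+g)A_-$ and $A_+$ therefore decides 3-SAT, which is NP-complete [15]. ∎

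The input in Theorem 3 is only a graph and a list of its conservative voters. All real parameters are constants that do not depend on the formula, so the hardness does not come from high-precision input data.

For a fixed pulsed $(v,\omega)$, the infinite alternation and the hardness also occur with every initial phase in the liberal basin $(\theta_r,\pi)$, the range used in Ref. [1]. Give $Z$ no links, and start it at $\theta_r+ge^{-\gamma P}$. Insert a voter $Z'$ that starts at $\theta_s$ and has 400 links to $Z$. Link $X_0$ to $Z'$ instead of $Z$.

Since $F(\theta)\le\gamma(\theta-\theta_r)$, we have $\theta_Z\le\theta_r+g$ before the first pulse. For $302\le\tau\le304$, we have $\theta_Z\le\theta_r-\Phi+O(g)$ after it. So $Z$ is converted, and

$$m_1(Z)\ge\frac{\sin\Phi}{\sin\theta_r}-o(1)>0.9 .$$

By Lemma 2, $Z'$ is converted before time $P$. Its pull is $o(1)$ at the first pulse and $1-o(1)$ at all later ones. Hence $X_0$ is again undecided on $[302,304]$, which is the only property of $X_0$ that those two conclusions require. In this version, the winning and the losing campaigns of the alternating sequence all convert the voter with the smallest phase.

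We have bounded from both sides the accuracy with which the critical amplitude of a settled society can be predicted. For pulsed campaigns on directed networks of large fixed degree, the best factor achievable in polynomial time lies between $1+(\nu\Lambda)^{-1}$ and $\sqrt{\kappa_o}$, unless $\mathsf P=\mathsf{NP}$. We have not optimized the required degree, and the lower factor is very close to 1. The examples use designed networks and prescribed initial phases. They do not determine what happens for typical random initial phases, or for the pure $\sin^2$ waveform simulated in Ref. [1].

In summary, a government that knows the network of a settled society can secure a win, paying at most 6% more than the critical amplitude, by solving one scalar equation. For a constant campaign that equation is exact. For a pulsed campaign the remaining margin can contain infinitely many windows of success and failure, and deciding whether a given budget suffices is NP-hard.

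---

[1] J. Neirotti, *Strategies for an efficient official publicity campaign*, arXiv:2005.10710 (2020).

[2] S. Morris, *Contagion*, Rev. Econ. Stud. **67**, 57 (2000).

[3] H. Munif, A. Couthures, V. S. Varma, S. Lasaulce and I.-C. Morărescu, *Robust action clusters and cascades in opinion dynamics with heterogeneous action thresholds*, arXiv:2611.21446 (2026).

[4] N. E. Kouvaris, H. Kori and A. S. Mikhailov, *Traveling and pinned fronts in bistable reaction-diffusion systems on networks*, arXiv:1206.4447 (2012).

[5] D. Kempe, J. Kleinberg and É. Tardos, *Maximizing the spread of influence through a social network*, Proc. KDD, 137 (2003).

[6] N. Chen, *On the approximability of influence in social networks*, SIAM J. Discrete Math. **23**, 1400 (2009).

[7] G. Como, S. Durand and F. Fagnani, *Intervention problems in the linear threshold model: a general formulation and new results*, arXiv:2609.17146 (2026).

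[8] H. Alkhayuon, R. C. Tyson and S. Wieczorek, *Phase tipping: how cyclic ecosystems respond to contemporary climate*, Proc. R. Soc. A **477**, 20210059 (2021).

[9] P. D. L. Ritchie, R. Bastiaansen, A. S. von der Heydt and P. Ashwin, *The role of coupling and timescales for interacting tipping elements*, arXiv:2509.03996 (2025).

[10] I. P. Longo, C. Núñez, R. Obaya and M. Rasmussen, *Rate-induced tipping and saddle-node bifurcation for quadratic differential equations with nonautonomous asymptotic dynamics*, SIAM J. Appl. Dyn. Syst. **20**, 500 (2021).

[11] J. Moser, *Stable and Random Motions in Dynamical Systems* (Princeton University Press, 1973).

[12] C. Moore, *Unpredictability and undecidability in dynamical systems*, Phys. Rev. Lett. **64**, 2354 (1990).

[13] D. W. Matula and L. L. Beck, *Smallest-last ordering and clustering and graph coloring algorithms*, J. ACM **30**, 417 (1983).

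[14] J. Guckenheimer and P. Holmes, *Nonlinear Oscillations, Dynamical Systems, and Bifurcations of Vector Fields* (Springer, 1983), Sec. 4.5.

[15] R. M. Karp, *Reducibility among combinatorial problems*, in *Complexity of Computer Computations* (Plenum, 1972), p. 85.
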